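\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\key}{\operatorname{key}}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Every Pixel Right: A Cube-Root Law for Robot Surveys with Unsigned Relays on Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot can test a teammate's report by measuring the same place again, but each test uses budget. We ask how large the budget must be for honest robots to get \emph{every} pixel of an $n$-pixel map right to within a small tolerance $\epsilon$, when any number of insiders collude and relayed messages are unsigned. Readings have Gaussian noise of level $\sigma$, and travel and communication are free. We derive two bounds. First, on any graph of maximum degree $d$, a polynomial-time gossip rule serves every robot in a connected group of at least $h$ honest robots with $\tilde O\big((1+\sigma^2/\epsilon^2)(n/h+d^{1/3}n^{2/3})\big)$ measurements per robot. Second, on a graph of degree four, $\tilde O(n^{1/3})$ computationally unbounded insiders force every protocol to use $\tilde\Omega(n^{2/3}\sigma^2/\epsilon^2)$ measurements per robot, however large the team. Hence, for $\epsilon\le\sigma$ and teams of at least $2h$ robots, the optimal speedup over a lone robot is $\min\{h,n^{1/3}\}$, up to logarithmic factors, in the worst case over bounded-degree graphs. The attack uses a locally decodable code to grow a lie on one pixel, hop by hop, while no robot can tell which pixel it is. Signatures and a shared random seed remove the cap.
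\end{abstract}

\section{Introduction}
Robots that survey a physical region have a defense that most distributed systems lack: they can go and look. Anand and Pappas~\cite{anand} recently proposed that the cost of looking, together with the communication graph, determines what an insider can achieve. They bound the expected total error caused by one stealthy insider against two fixed detectors. Unless verification is nearly complete, the worst attack in their analysis is a rare lie of full size. One such lie can mark a hazard as safe. This leaves the designer's question open: how much measuring does it take to leave \emph{no} large error in the map, and how does the answer depend on the network?

Three lines of work come close. Reliable communication and resilient estimation~\cite{dolev,leblanc,mitra} filter messages without consulting the world, and so require high connectivity or robustness and a bound on the number of insiders. Work on stealth~\cite{anand,manoharan} and on learning with local validation~\cite{basil,valid} controls an expected cost or an average loss, which one wrong pixel barely changes. The closest results are for the data retrieval model~\cite{cloud,download}, where $h$ honest peers learn all $n$ bits of an external source with $\tilde O(n/h)$ queries each, even against a Byzantine majority. There the queries are noiseless and the graph is complete, so no report has to pass through a relay.

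We allow noise, arbitrary graphs, and relays that rewrite what they forward. Verification then still replaces connectivity and honest majorities, but a team can no longer divide the work without limit. Throughout, $\epsilon$ is at most one eighth of the range of the pixel values. Our contributions are:
\begin{enumerate}[leftmargin=1.2em]
\item \emph{Verification bound.} Suppose every pixel has been measured accurately by an honest robot within $D$ honest hops of each robot. Theorem~\ref{thm:upper} then gives every pixel to every such robot with $\tilde O(dD^2(1+\sigma^2/\epsilon^2))$ re-checks each. The count does not depend on the size of the map or on the number of insiders.
\item \emph{Attack bound.} Theorem~\ref{thm:lower} shows that, on a graph of degree four, no protocol can do with fewer than $\tilde\Omega(\min\{D^2,n/D\}\sigma^2/\epsilon^2)$ measurements per robot, whatever its detector and its re-check rule.
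\item \emph{Cube-root law.} Theorem~\ref{thm:law} combines the two. For $\epsilon\le\sigma$, bounded degree and at least $2h$ robots, the worst-case optimal budget is $(n/h+n^{2/3})\sigma^2/\epsilon^2$ up to logarithmic factors. Measurements planned in advance give essentially no speedup (Proposition~\ref{prop:blind}), while signatures and a shared seed give linear speedup for teams of at most $n$ robots (Corollary~\ref{cor:signed}).
\end{enumerate}

Several tools are borrowed. The gossip rule combines projected gradient steps~\cite{zinkevich} with label-efficient exponential weights~\cite{label}. That two forecasters must agree once neither can be corrected by the other is the idea behind~\cite{reconcile,agreement}. The attack combines covering networks~\cite{flm}, the cancellation behind locally decodable codes and distributed point functions~\cite{katz,efremenko,dpf}, and the moment method for hidden paths~\cite{maze}. To our knowledge, the bounds themselves are new.

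\emph{Notation.} $\mathcal N(i)$ is the set of neighbors of $i$, $e_p$ is the unit vector of pixel $p$, $\Z_M$ is the integers modulo $M$, and $\oplus$ is exclusive or. The symbols $O$ and $\Omega$ hide absolute constants. The symbol $\tilde O$ also hides powers of $\Lambda:=\ln(nKV/(\epsilon\delta))$, whose arguments are defined below, and $\tilde\Omega$ hides powers of $\log n$.

\section{System Model}
This section describes the measurements, the communication, and the guarantee we ask for. The task is the survey of~\cite{anand}, but the protocol is ours to design.

\subsection{World and Measurements}
There are $n$ pixels, with fixed unknown values $v\in[0,V]^n$. Measuring pixel $p$ returns $v(p)+\sigma\xi$, where $\xi$ is a fresh standard normal variable. Readings are not clipped, and any robot can measure any pixel. A protocol has \emph{budget} $B$ if no robot makes more than $B$ measurements, whatever it reads or hears. Surveys and re-checks cost the same.

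\subsection{Team and Communication}
The $K$ robots are the nodes of an undirected graph $G$ with degrees at most $d$. A protocol runs for a fixed finite number of synchronous rounds. In each round the robots first exchange messages with their neighbors, and then toss private coins and measure. A robot knows which neighbor sent a message, but cannot authenticate a report that the neighbor claims to be forwarding. The robots may share a public random seed. Among our protocols, only that of Corollary~\ref{cor:signed} uses it.

\subsection{Map Guarantee}
At the end, robot $i$ outputs a map $\hat v_i$. It is \emph{accurate} if
\[
\|\hat v_i-v\|_\infty\le\epsilon .
\]
A robot may neither abstain nor discard a contested pixel. We assume $0<\epsilon\le V/8$, and $\delta\in(0,1/2)$ denotes a failure probability.

\section{Threat Model}
This section states what the insiders can do and what they know.

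\subsection{Attack Channel}
An unknown set $F$ of robots, of any size, is compromised before the run. These \emph{insiders} collude and send arbitrary messages, possibly different ones to different neighbors. They cannot alter an honest robot's readings or a message between two honest neighbors. They need not be stealthy.

An \emph{honest component} is a connected component of $G-F$, and \emph{honest distance} is distance in $G-F$.

\subsection{Adversary Knowledge}
The insiders are computationally unbounded. They know $v$, $G$, the protocol, the seed, and everything that has happened so far. They do not know future coins or future noise.

\begin{definition}[Safe protocol]
A protocol is \emph{$(h,\delta)$-safe} on $G$ if the following holds for every $v$, every $F$ and every attack. With probability at least $1-\delta$, all robots in honest components of size at least $h$ output accurate maps. \hfill$\triangleleft$
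\end{definition}

\section{Problem Statement}
A robot that works alone needs a budget of about $n\sigma^2/\epsilon^2$ when $\epsilon\le\sigma$. To do better it must accept most pixels from others. Three problems follow.

\begin{problem}[Carrying a measurement]\label{p1}
Bound the number of re-checks needed to carry honest measurements across a network that contains insiders. \hfill$\triangleleft$
\end{problem}
\begin{problem}[Limits of verification]\label{p2}
Find a budget below which some attack defeats every protocol. \hfill$\triangleleft$
\end{problem}
\begin{problem}[Value of the team]\label{p3}
Determine the least budget of a safe protocol, counting both coverage and verification. \hfill$\triangleleft$
\end{problem}

\section{Main Results}
We take the problems in order. The proofs are in the appendix.

\subsection{Verification Bound (Problem~\ref{p1})}
Each robot keeps a map and a trust weight for every neighbor (Algorithm~\ref{alg}). In each round a neighbor's map is read as a single piece of advice: move the pixel on which we differ most in my direction. The robot follows the advice in proportion to its trust. Occasionally it measures the disputed pixels and shifts trust toward the neighbors whose advice was good. Its map stays in a \emph{box} $X_i$, a product of closed intervals that represents what it already knows.

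\begin{algorithm}[t]
\caption{One pass of honest robot $i$}\label{alg}
\begin{algorithmic}[1]
\Require box $X_i$ with sides at most $W$; integer $m\ge\ell\ge1$
\State $T\gets nm$; $\eta\gets W/\sqrt m$; $\lambda\gets\sqrt{\ell/m}\,/\,(3(W+\sigma))$
\State pick $x_i^1\in X_i$; let $\pi^1$ be uniform on $\mathcal N(i)$
\For{$t=1,\dots,T$}
\State send $x_i^t$; receive $x_j^t$ from each $j\in\mathcal N(i)$
\State $p_j\gets$ first maximizer of $|x_j^t(p)-x_i^t(p)|$ over $p$
\State $s_j\gets\operatorname{sign}\big(x_j^t(p_j)-x_i^t(p_j)\big)\in\{-1,0,1\}$
\State $x_i^{t+1}\gets\operatorname{Proj}_{X_i}\big(x_i^t+\eta\sum_j\pi^t(j)s_je_{p_j}\big)$
\State toss a coin with heads probability $1/n$
\If{it is heads, and one of the first $3m$ heads}
\State for each $j$, take a fresh reading $y_j$ of $p_j$
\State $\pi^{t+1}(j)\propto\pi^t(j)\exp\big(\lambda s_j(y_j-x_i^t(p_j))\big)$
\Else\ $\pi^{t+1}\gets\pi^t$
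\EndIf
\EndFor
\State \Return $\bar x_i:=\frac1T\sum_{t=1}^Tx_i^t$
\end{algorithmic}
\end{algorithm}

A missing or malformed message is replaced by the zero map. A pass uses at most $3md$ measurements.

\begin{lemma}[Agreement on every pixel]\label{lem:agree}
Let $H$ be a union of honest components, and suppose $v\in X_i$ for all $i\in H$. Under any attack, with probability at least $1-2Kd^2e^{-\ell}$, all adjacent $i,j\in H$ satisfy
\[
\|\bar x_i-\bar x_j\|_\infty\le14\,(W+\sigma)\sqrt{\ell/m}. \tag*{$\square$}
\]
\end{lemma}

The reason is that no neighbor's advice can stay good for long. If it did, the robot would learn to follow it and would approach $v$, which is only a finite distance away. But when two honest neighbors differ by $\Delta$ on a pixel, the values of their advice to each other add up to exactly $\Delta$. So they cannot differ much. The argument never identifies an insider. More pixels call for more rounds of talk, but not for more measurements.

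Agreement turns into accuracy because a robot that has measured a pixel cannot be moved far on it.

\begin{theorem}[Verification bound]\label{thm:upper}
Let $H$ be a union of honest components. Suppose each $i\in H$ starts with a box $X_i\subseteq[0,V]^n$ that contains $v$, and call $i$ a \emph{witness} of $p$ if its side at $p$ has length at most $\epsilon/2$. Suppose every robot of $H$ is within honest distance $D\ge1$ of a witness of every pixel. Then $R:=\lceil\log_2(V/\epsilon)\rceil-1$ passes of Algorithm~\ref{alg}, with
\[
O\Big(dD^2\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)R\,\ln\frac{KdR}{\delta}\Big)
\]
measurements per robot in total, make all robots of $H$ accurate with probability at least $1-\delta$, under any attack. \hfill$\square$
\end{theorem}

The robots need only upper bounds on $K$, $d$ and $D$. They need not know the graph, the witnesses, or the number of insiders. The initial boxes can come from any survey that has the stated coverage, including one planned by LLM agents.

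\subsection{Attack Bound (Problem~\ref{p2})}
Theorem~\ref{thm:upper} lets the error grow linearly with the distance from a witness. We now show that insiders can force this growth.

Let $G_D$ have layers $0,\dots,D$, with two robots $(t,0)$ and $(t,1)$ in layer $t$ and all four edges between consecutive layers. Add a \emph{tail}: a path of any length, possibly empty, whose first robot is adjacent to both robots of layer $D$. All degrees are at most four. If one robot in each layer is an insider, the honest robots remain connected. For $n\ge256$ put
\begin{gather*}
k:=\lfloor\log_2n\rfloor,\qquad M:=\text{the least power of two above }k,\\
\kappa:=(k+1)\log_2M .
\end{gather*}
Thus $M=O(\log n)$ and $\kappa=O(\log n\log\log n)$.

\begin{theorem}[Attack bound]\label{thm:lower}
Let $n\ge256$ and $\sigma>0$. Let $C\ge1$ be an integer and $D:=2CM\kappa$. Consider any protocol on $G_D$ with budget
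\begin{equation}\label{eq:budget}
B\le\frac{\sigma^2}{\epsilon^2}\min\Big\{\frac{C^2}{512\,k^2\kappa},\ \frac{2^k}{4096\,(D+1)}\Big\}.
\end{equation}
There are a map $v$, one insider in each layer, and an attack, under which the honest robot of layer $0$ is accurate with probability less than $1/2$. This remains true if the tail robots are told $v$. \hfill$\square$
\end{theorem}

For $n\ge D^3$ the right side of \eqref{eq:budget} is $\Omega(D^2\sigma^2/(\epsilon^2\log^8n))$. So the factor $D^2\sigma^2/\epsilon^2$ in Theorem~\ref{thm:upper} is necessary there, up to logarithms.

In the attack, the insiders surround the honest robots with a large simulated network. Each simulated robot lives in its own world, and neighboring worlds differ by at most a tiny $\pm$ pattern on the pixels. Along the honest route the patterns add up on one secret pixel and cancel on all the others. Yet any single point of the route is independent of the secret.

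This leaves two defenses, which correspond to the two terms of \eqref{eq:budget}. A robot can resolve the tiny patterns, which costs about $D^2\sigma^2/\epsilon^2$ measurements. Or the robots on the route can search for the secret pixel, which costs each of them about $(n/D)\sigma^2/\epsilon^2$.

\begin{remark}[Broadcast does not help]\label{rem:broadcast}
In~\cite{anand} a robot must send the same message to all its neighbors. Theorem~\ref{thm:lower} survives this restriction on a slightly larger graph, with $B$ replaced by $3B$ in \eqref{eq:budget}. Put a relay robot on every edge that leads from a layer to the next layer or to the tail. A protocol for the new graph gives one for $G_D$, in which each robot also runs its at most two outgoing relays. In the resulting attack, the insiders and their outgoing relays each have at most one honest neighbor. So none of them needs to send two different messages. \hfill$\triangleleft$
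\end{remark}

\subsection{The Cube-Root Law (Problem~\ref{p3})}
If $g$ nearby honest robots share the survey, each covers about $n/g$ pixels and pays about $dg^2$ for verification. The best choice is $g\approx(n/d)^{1/3}$, when that many honest robots are available. Theorem~\ref{thm:lower} shows that for bounded degree no other design does substantially better in the worst case.

\begin{theorem}[Cube-root law]\label{thm:law}
Let $1\le h\le K$.
\begin{enumerate}[label=(\roman*),leftmargin=1.8em]
\item For $1\le d\le n$, there is a protocol that is $(h,\delta)$-safe on every graph with $K$ robots and degrees at most $d$, with
\[
B=O\Big(\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big(\frac nh+d^{1/3}n^{2/3}\Big)\Lambda^2\Big).
\]
Its rounds, messages and arithmetic operations per robot are polynomial in $n$, $\sigma/\epsilon$ and $\Lambda$.
\item If $n\ge256$ and $K\ge2h$, there is a connected graph with $K$ robots and degrees at most four on which every $(h,1/3)$-safe protocol has
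\[
B=\Omega\Big(\frac{\sigma^2}{\epsilon^2}\Big(\frac nh+\frac{n^{2/3}}{\log^4n}\Big)\Big). \tag*{$\square$}
\]
\end{enumerate}
\end{theorem}

For $\epsilon\le\sigma$ and fixed $d\ge4$ the two bounds match up to logarithmic factors. Honest robots beyond the first $n^{1/3}$ or so then bring no further gain in the worst case. The cap is enforced by $O(n^{1/3}\log^3n)$ insiders, which can be an arbitrarily small fraction of the team.

Part (i) also applies when $\sigma=0$ and the pixels are bits. Rounding then recovers all bits exactly. This extends sublinear-query download~\cite{cloud,download} from the complete graph to graphs of small degree.

\subsection{Blind Checks and Signatures}
Two variations show where the law comes from. Call a protocol \emph{blind} if each robot draws the list of pixels it will measure before the run, independently of $v$. As in the re-check model of~\cite{anand}, such a robot does not react to the values reported to it.

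\begin{proposition}[Blind checks]\label{prop:blind}
For $K\ge4$ and $h<K$ there is a graph with degrees at most three on which every blind $(h,1/3)$-safe protocol has $B\ge\frac4{81}\,n\sigma^2/\epsilon^2$. One insider suffices to force this. \hfill$\square$
\end{proposition}

So the robots must aim their re-checks. At the other extreme, the cap disappears when relays cannot rewrite messages.

\begin{corollary}[Signatures]\label{cor:signed}
Suppose the robots have unforgeable signatures that all of them can verify, and a public seed drawn after $F$ is fixed. Then on every graph there is an $(h,\delta)$-safe protocol with
\[
B=\tilde O\Big(\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\frac{n+K}{h}\Big). \tag*{$\square$}
\]
\end{corollary}

The lower bounds also allow a public seed. So for $2h\le K\le n$ and $\epsilon\le\sigma$, the worst-case speedup on bounded-degree graphs is, up to logarithms, $1$ for blind protocols, $\min\{h,n^{1/3}\}$ for general unsigned protocols, and $h$ with signatures.

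\section{Discussion: Scope of the Bounds}
\emph{Stealth.} The upper bounds hold for all attacks, so they cover stealthy ones under any detector. We do not claim that the attack of Theorem~\ref{thm:lower} is stealthy. Robots may see that relayed reports conflict. What they cannot do is decide which report is true. Our error criterion and attack model differ from those of~\cite{anand}, and neither paper's bounds imply the other's.

\emph{Tightness.} The law is a worst-case statement, and particular graphs can be easier. We have not determined the optimal dependence on $d$, the logarithmic factors, or the exponent for noiseless readings. The attack simulates a network of exponential size, and we prove nothing about computationally bounded insiders.

\emph{Agents.} The results are theoretical and we report no experiments. Algorithm~\ref{alg} has to run as code. We make no claim that a prompted LLM would follow it.

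\section{Conclusion}
We studied the budget that honest robots need to get every pixel right when relays are unsigned. Re-measuring the pixels of largest disagreement suffices on any graph. Its cost is set by the degree and by the honest distance to a witness, and does not depend on the number of insiders. A coded attack shows that the quadratic growth with distance cannot be avoided on large maps. For tolerances below the noise level, balancing this cost against coverage caps the worst-case speedup on bounded-degree networks at the cube root of the map size, up to logarithmic factors.

\section*{AI Usage Disclosure}
The results and the text of this paper were produced by Claude (Anthropic).

\begin{thebibliography}{99}
\bibitem{anand} S. C. Anand and G. J. Pappas, ``Lie rarely, lie big: Stealthy insider attacks on LLM robot teams,'' arXiv:2610.04744, 2026.
\bibitem{dolev} D. Dolev, ``The Byzantine generals strike again,'' \emph{J. Algorithms}, vol.~3, no.~1, 1982.
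\bibitem{leblanc} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, 2013.
\bibitem{mitra} A. Mitra and S. Sundaram, ``Byzantine-resilient distributed observers for LTI systems,'' \emph{Automatica}, vol.~108, 2019.
\bibitem{manoharan} H. Manoharan and F. Pasqualetti, ``How much can stealthy insiders degrade a team of LLM agents?'' arXiv:2612.20397, 2026.
\bibitem{basil} A. R. Elkordy, S. Prakash, and S. Avestimehr, ``Basil: A fast and Byzantine-resilient approach for decentralized training,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~40, no.~9, 2022.
\bibitem{valid} M. Bakshi, S. Ghasvarianjahromi, Y. Yakimenka, A. Beemer, O. Kosut, and J. Kliewer, ``VALID: A validated algorithm for learning in decentralized networks with possible adversarial presence,'' arXiv:2405.07316, 2024.
\bibitem{cloud} J. Augustine \emph{et al.}, ``Byzantine resilient computing with the cloud,'' arXiv:2309.16359, 2023.
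\bibitem{download} J. Augustine, S. Chatterjee, V. King, M. Kumar, S. Meir, and D. Peleg, ``Distributed download from an external data source in faulty majority settings,'' arXiv:2412.19649, 2024.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{label} N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, ``Minimizing regret with label efficient prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.
\bibitem{reconcile} A. Roth, A. Tolbert, and S. Weinstein, ``Reconciling individual probability forecasts,'' in \emph{Proc. ACM FAccT}, 2023.
\bibitem{agreement} N. Collina, S. Goel, V. Gupta, and A. Roth, ``Tractable agreement protocols,'' arXiv:2411.19791, 2024.
\bibitem{flm} M. J. Fischer, N. A. Lynch, and M. Merritt, ``Easy impossibility proofs for distributed consensus problems,'' \emph{Distrib. Comput.}, vol.~1, 1986.
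\bibitem{katz} J. Katz and L. Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. ACM STOC}, 2000.
\bibitem{efremenko} K. Efremenko, ``3-query locally decodable codes of subexponential length,'' \emph{SIAM J. Comput.}, vol.~41, no.~6, 2012.
\bibitem{dpf} N. Gilboa and Y. Ishai, ``Distributed point functions and their applications,'' in \emph{Proc. EUROCRYPT}, 2014.
\bibitem{maze} E. Arias-Castro, E. J. Cand\`es, H. Helgason, and O. Zeitouni, ``Searching for a trail of evidence in a maze,'' \emph{Ann. Statist.}, vol.~36, no.~4, 2008.
\end{thebibliography}

\appendix
\section*{Appendix A: Preliminaries}
We use four standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.4em]
\item A binomial variable with mean $\mu$ exceeds $3\mu$ with probability at most $e^{-\mu}$.
\item If $|Y|\le W$, then $\Ex e^{\lambda Y}\le e^{\lambda\Ex Y+\lambda^2W^2/2}$.
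\item Let two laws $\Prob,\Prob'$ of a run differ only in that each reading has its mean shifted by $\sigma\mu$ under $\Prob'$, where $\mu$ is determined before the reading is taken. If $\sigma\xi$ is the reading's noise under $\Prob$, then
\[
\frac{d\Prob'}{d\Prob}=\prod e^{\mu\xi-\mu^2/2},\qquad \mathrm{KL}(\Prob\|\Prob')=\tfrac12\Ex\sum\mu^2 ,
\]
where the product and the sum are over the readings.
\item Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.
\end{enumerate}

The rest of this appendix builds the attack of Theorem~\ref{thm:lower}. Identify $2^k$ of the pixels with $Q:=\{0,1\}^k$. All other pixels have value $0$ in every map below. Put $J:=CM$, so that $D=2J\kappa$. Note that $k\ge8$ and $J\ge M\ge16$.

\subsection{Patterns That Cancel Except on One Pixel}
A \emph{key} is an affine function $a(z)=\alpha_0+\sum_{l=1}^k\alpha_lz_l$ from $Q$ to $\Z_M$. Writing the coefficients in binary identifies the keys with $\{0,1\}^\kappa$. The \emph{pattern} of $a$ is $\phi_a\in\{\pm1\}^Q$, with $\phi_a(z):=1$ if $a(z)\in\{0,\dots,M/2-1\}$ and $\phi_a(z):=-1$ otherwise. The Hamming distance to a pixel $p$,
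\[
\rho_p(z):=\sum_{l=1}^k\big(p_l+(1-2p_l)z_l\big),
\]
is itself a key. The symbol $+$ between keys is addition modulo $M$.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $S_j:=\sum_{l=1}^j\phi_{a+l\rho_p}$. Then $S_j(p)=j\phi_a(p)$. For $z\ne p$ we have $|S_j(z)|\le M$, and $S_j(z)=0$ whenever $M$ divides $j$.
\end{lemma}
\begin{proof}
The first claim holds because $\rho_p(p)=0$. For $z\ne p$, the number $\rho_p(z)\in\{1,\dots,k\}$ is nonzero in $\Z_M$. Since $M$ is a power of two, the subgroup it generates contains $M/2$. As $l$ runs over $M$ consecutive integers, $a(z)+l\rho_p(z)$ covers a coset of this subgroup evenly. Adding $M/2$ preserves the coset and reverses the sign of the pattern. So any $M$ consecutive terms of $S_j(z)$ sum to zero.
\end{proof}

\subsection{The Simulated Network}
A \emph{node} is a triple $u=(t,\beta,w)$, with a layer $t\in\{0,\dots,D\}$, a string $\beta\in\{0,1\}^D$ and a vector $w\in\Z_{2J}^Q$. Cut $\beta$ into $2J$ consecutive chunks of $\kappa$ bits, and let $\key(\beta)$ be the exclusive or of the chunks. Join $(t-1,\beta,w)$ to $(t,\beta',w')$ if $\beta$ and $\beta'$ agree outside bit $t$ and
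\[
w'=\begin{cases}w+\phi_{\key(\beta')}&\text{if $t$ is an odd multiple of $\kappa$,}\\ w&\text{otherwise.}\end{cases}
\]
A node of layer $t-1$ has exactly two neighbors in layer $t$, one for each value of bit $t$. The same is true of the neighbors in layer $t-1$ of a node of layer $t$.

Node $(t,\beta,w)$ \emph{plays} the robot $(t,\beta_t\oplus\beta_{t+1})$ of $G_D$, where $\beta_0=\beta_{D+1}:=0$. The roles in layers $t-1$ and $t$ both flip with bit $t$. Hence the two neighbors of a node in an adjacent layer play the two different robots of that layer. Every node can therefore run the program of the robot it plays.

The \emph{world} of the node is the map
\[
v_u(z):=\frac{8\epsilon}{J}\,|w(z)|\in[0,8\epsilon],\qquad z\in Q,
\]
where $|\cdot|$ is distance to $0$ on the cycle $\Z_{2J}$. Each node of layer $D$ gets a private copy of the tail. This copy shares the node's world and is told that world. It hears nothing from the other robot of layer $D$.

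\subsection{The Honest Route}
Draw independently and uniformly a pixel $p\in Q$, a key $a$, and keys $a_0,a_2,\dots,a_{2J}$, which we call \emph{pads}. Set
\[
a_{2j-1}:=a+j\rho_p,\qquad j=1,\dots,J .
\]
We define a path $\gamma=(\gamma_0,\dots,\gamma_D)$. It starts at $(0,\beta,w)$, where $w$ is uniform and $\beta$ is uniform among the strings with $\key(\beta)=a_0$. At step $t=(i-1)\kappa+r$, with $1\le r\le\kappa$, it flips bit $t$ exactly when $a_{i-1}$ and $a_i$ differ in bit $r$.

The key in layer $i\kappa$ is then $a_i$. The patterns added to $w$ along $\gamma$ are, in order, those of Lemma~\ref{lem:cancel}. Put $v^\gamma:=v_{\gamma_D}$, which will be the true map.

\begin{lemma}[Properties of the route]\label{lem:route}\hfill
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item For $z\ne p$, we have $v_{\gamma_0}(z)=v^\gamma(z)$ and $|v_{\gamma_t}(z)-v^\gamma(z)|\le8\epsilon/C$ for all $t$. Moreover,
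\[
\Prob\{|v_{\gamma_0}(p)-v^\gamma(p)|\le2\epsilon\}\le5/16 .
\]
\item For each $t$, given $p$, the node $\gamma_t$ is uniform on layer $t$.
\item Let $\gamma,\gamma'$ be independent draws of the route, both conditioned on the same $p$ and on the same node in layer $t$. Then their number of common nodes satisfies
\[
\Ex\exp\big(|\gamma\cap\gamma'|/(16\kappa)\big)\le4 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The claims for $z\ne p$ follow from Lemma~\ref{lem:cancel}, because $M$ divides $J$ and $8\epsilon M/J=8\epsilon/C$. At $p$ the route adds $\pm J$ to the initial value $w(p)$, and $|w(p)\pm J|=J-|w(p)|$. So the gap is at most $2\epsilon$ exactly when $|w(p)|\in[3J/8,5J/8]$. This holds for at most $2(J/4+1)$ of the $2J$ residues. The probability is therefore at most $1/4+1/J\le5/16$.

(b) Choose $i\in\{1,\dots,2J\}$ with $(i-1)\kappa\le t\le i\kappa$. Let $a^\ast$ consist of the first $t-(i-1)\kappa$ bits of $a_i$ and the remaining bits of $a_{i-1}$. Condition on $p$, $a$ and the pads. The string and the vector of $\gamma_t$ are then fixed translates of those of $\gamma_0$. So they are independent, the vector is uniform, and the string is uniform among those with key $a^\ast$.

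Given only $p$, the keys $a_{i-1}$ and $a_i$ are independent and uniform, since one is a pad and the other is a translate of $a$. Hence $a^\ast$ is uniform, and so is $\gamma_t$.

(c) The conditional law of $\gamma_t$ found in (b) involves only one pad. Given $p$ and $\gamma_t$, all the other pads thus remain independent and uniform.

Suppose the two routes agree in layer $s-1$ and differ in layer $s$. Then they differ in bit $s$, which no later step changes, so they never meet again. The same argument applies backward. Their common nodes therefore fill an interval of layers $[t-X^-,t+X^+]$.

Put $Y^\pm:=\lfloor X^\pm/(2\kappa)\rfloor$. If $Y^+\ge r+1$, the routes agree in the first $r+1$ layers after $t$ that are multiples of $2\kappa$. The key in each such layer is a pad, and at least $r$ of these pads are independent and uniform in each route. Thus $\Prob\{Y^+\ge r+1\}\le2^{-r}$, and likewise for $Y^-$. It follows that
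\[
\Ex e^{Y^\pm/4}\le\sum_{r\ge1}2^{-r}e^{r/4}<2 .
\]
Finally $|\gamma\cap\gamma'|\le2\kappa(Y^++Y^-+2)$. By the Cauchy--Schwarz inequality, the expectation in (c) is at most $2e^{1/4}<4$.
\end{proof}

\subsection{The Pixel Stays Hidden}
Run the given protocol on the whole simulated network, which is finite. An outcome $\omega$ lists the seed and all coins and readings. For fixed $(p,\gamma)$ consider three laws of $\omega$:
\begin{itemize}[leftmargin=1.2em]
\item under $\Prob_0$, every node and every tail copy measures its own world;
\item $\Prob_1$ is like $\Prob_0$, except that the nodes of $\gamma$ measure $v^\gamma$ on all pixels other than $p$;
\item $\Prob_2$ is like $\Prob_0$, except that the nodes of $\gamma$ measure $v^\gamma$ on all pixels.
\end{itemize}
The law $\Prob_0$ does not depend on $(p,\gamma)$. We write $\Ex_0,\Ex_1$ for the corresponding expectations and $\Ex_{p,\gamma}$ for the average over the route.

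The next lemma says that under $\Prob_1$ no statistic can point a node of the route to $p$, even one that sees the entire network.

\begin{lemma}[Hidden pixel]\label{lem:hidden}
Assume \eqref{eq:budget} and fix a layer $t$. For each node $u$ of this layer, let $Y_{u,z}(\omega)\ge0$, $z\in Q$, satisfy $\sum_zY_{u,z}\le1$. Then
\[
\Ex_{p,\gamma}\Ex_1Y_{\gamma_t,p}\le4\cdot2^{-k}.
\]
\end{lemma}
\begin{proof}
Let $L_{p,\gamma}:=d\Prob_1/d\Prob_0$. For fixed $\omega$, let $Z_{u,z}(\omega)$ be the average of $L_{p,\gamma}(\omega)$ over routes with $p=z$ and $\gamma_t=u$. By Lemma~\ref{lem:route}(b), with $u$ uniform on layer $t$,
\begin{align}
\Ex_{p,\gamma}\Ex_1Y_{\gamma_t,p}&=2^{-k}\,\Ex_u\Ex_0\sum_zY_{u,z}Z_{u,z}\notag\\
&\le2^{-k}\,\Ex_u\Ex_0\max_zZ_{u,z}\notag\\
&\le2^{-k}\,\Ex_u\Big(\sum_z\Ex_0Z_{u,z}^k\Big)^{1/k}.\label{eq:moment}
\end{align}
Now $\Ex_0Z_{u,z}^k$ is the average of $\Ex_0\prod_{l=1}^kL_{z,\gamma^l}$ over independent routes $\gamma^1,\dots,\gamma^k$, each conditioned on $z$ and $u$.

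Fix these routes and consider one reading. Let $\sigma\mu_l$ be the shift in its mean under the law $\Prob_1$ of route $\gamma^l$. The shift is zero unless the reading node is on $\gamma^l$. By Lemma~\ref{lem:route}(a), $|\mu_l|\le8\epsilon/(C\sigma)$. With $\mu:=\sum_l\mu_l$, the reading contributes to $\prod_lL_{z,\gamma^l}$ the factor
\[
\prod_le^{\mu_l\xi-\mu_l^2/2}=e^{\mu\xi-\mu^2/2}\,\exp\Big(\sum_{l<l'}\mu_l\mu_{l'}\Big).
\]
Over all readings, the first factors multiply to a likelihood ratio, which has mean one by (F3). Each node takes at most $B$ readings. So for every outcome the second factors multiply to at most $\exp(\zeta\sum_{l<l'}|\gamma^l\cap\gamma^{l'}|)$, where
\[
\zeta:=\frac{64B\epsilon^2}{C^2\sigma^2}\le\frac1{8k^2\kappa}
\]
by \eqref{eq:budget}. H\"older's inequality over the $\binom k2$ pairs and Lemma~\ref{lem:route}(c) give
\[
\Ex_0Z_{u,z}^k\le\Ex\exp\Big(\zeta\tbinom k2|\gamma\cap\gamma'|\Big)\le4 .
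\]
Since $(4\cdot2^k)^{1/k}\le4$, the claim follows from \eqref{eq:moment}.
\end{proof}

\section*{Appendix B: Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:agree}]
Each robot sees $m$ heads on average. By (F1), the limit of $3m$ heads affects some robot with probability at most $Ke^{-m}\le Ke^{-\ell}$. We may therefore analyze the algorithm without this limit and add that probability at the end.

Fix $i\in H$ with at least one neighbor, and put $S:=W+\sigma$. Define the value of neighbor $j$'s advice in round $t$, and its weighted mean, by
\[
\Gamma_{ij}^t:=s_j\big(v(p_j)-x_i^t(p_j)\big),\qquad\bar\Gamma^t:=\sum_j\pi^t(j)\Gamma_{ij}^t .
\]
Since $v$ and $x_i^t$ both lie in $X_i$, we have $|\Gamma_{ij}^t|\le W$.

\emph{The advice followed has little value.} The direction $\sum_j\pi^t(j)s_je_{p_j}$ has Euclidean norm at most one, and projection onto $X_i$ does not increase the distance to $v$. Hence
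\[
\|x_i^{t+1}-v\|_2^2\le\|x_i^t-v\|_2^2-2\eta\bar\Gamma^t+\eta^2 .
\]
Summing over $t$ and using $\|x_i^1-v\|_2^2\le nW^2$ gives
\begin{equation}\label{eq:ogd}
\frac1T\sum_t\bar\Gamma^t\le\frac{nW^2}{2\eta T}+\frac\eta2=\frac W{\sqrt m}.
\end{equation}

\emph{No neighbor's advice is much better.} Fix $j\in\mathcal N(i)$ and put $r_t:=\Gamma_{ij}^t-\bar\Gamma^t$. Condition on everything up to and including the messages of round $t$. This fixes $\pi^t$ and all $\Gamma_{il}^t$, while the coin and the noise are still fresh.

On heads, the scores $\hat\Gamma_l:=s_l(y_l-x_i^t(p_l))$ are independent Gaussians with means $\Gamma_{il}^t$ and variances at most $\sigma^2$, and
\[
\frac{\pi^t(j)}{\pi^{t+1}(j)}=\sum_l\pi^t(l)\,e^{\lambda(\hat\Gamma_l-\hat\Gamma_j)} .
\]
Averaging over the noise and applying (F2) bounds the mean of this ratio by
\[
e^{\lambda^2\sigma^2}\sum_l\pi^t(l)e^{\lambda(\Gamma_{il}^t-\Gamma_{ij}^t)}\le e^{y},\qquad y:=-\lambda r_t+\lambda^2S^2 .
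\]
Since $\lambda S\le1/3$ and $|r_t|\le2S$, we have $|y|\le\frac73\lambda S<1$. Thus $e^y-1\le y+y^2\le-\lambda r_t+7\lambda^2S^2$. On tails the ratio is one. Its conditional mean is therefore at most $\exp((-\lambda r_t+7\lambda^2S^2)/n)$, and iterating gives
\[
\Ex\Big[\frac1{\pi^{T+1}(j)}\exp\Big(\frac1n\sum_t(\lambda r_t-7\lambda^2S^2)\Big)\Big]\le\frac1{\pi^1(j)}\le d .
\]
Now use $\pi^{T+1}(j)\le1$ and Markov's inequality. Except with probability $de^{-\ell}$,
\[
\frac1T\sum_tr_t\le7\lambda S^2+\frac\ell{\lambda m}=\frac{16}3S\sqrt{\ell/m}.
\]
Together with \eqref{eq:ogd}, this gives
\begin{equation}\label{eq:advice}
\frac1T\sum_t\Gamma_{ij}^t\le7S\sqrt{\ell/m}.
\end{equation}
There are at most $Kd$ ordered pairs $(i,j)$. The total failure probability is at most $(Kd^2+K)e^{-\ell}\le2Kd^2e^{-\ell}$.

\emph{Honest neighbors agree.} Adjacent honest robots $i$ and $j$ select the same pixel, with opposite signs. So
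\[
\Gamma_{ij}^t+\Gamma_{ji}^t=\|x_i^t-x_j^t\|_\infty .
\]
Add \eqref{eq:advice} for $(i,j)$ and for $(j,i)$, and use the convexity of the norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set
\[
\ell:=\ln(2Kd^2R/\delta),\qquad m:=\big\lceil\ell\,\big(112D(1+\sigma/\epsilon)\big)^2\big\rceil .
\]
Pass $r=1,\dots,R$ uses $W=W_r:=2^{R+2-r}\epsilon$, so that $W_1\ge V$ and $W_R=4\epsilon$. After pass $r$, robot $i$ intersects its box with $\{x:\|x-\bar x_i\|_\infty\le W_r/4\}$. The new box contains $\bar x_i$ and has sides at most $W_r/2$, as the next pass requires. The output is the $\bar x_i$ of the last pass. The number of measurements is at most $3mdR$.

Suppose all boxes in $H$ contain $v$ at the start of pass $r$. By Lemma~\ref{lem:agree}, except with probability $\delta/R$, the averages of adjacent robots in $H$ differ on every pixel by at most
\[
\frac{14(W_r+\sigma)}{112D(1+\sigma/\epsilon)}\le\frac{W_r}{8D}.
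\]
A witness $j$ of $p$ has $|\bar x_j(p)-v(p)|\le\epsilon/2\le W_r/8$, because $\bar x_j$ and $v$ lie in its box. Following an honest path of length at most $D$ to a witness, we obtain $\|\bar x_i-v\|_\infty\le W_r/4$ for every $i\in H$. So the new boxes contain $v$. By induction, all passes succeed with probability at least $1-\delta$, and the final error is at most $W_R/4=\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The law $\Prob_2$ is a real attack.} Fix $(p,\gamma)$. In $G_D$, let the true map be $v^\gamma$. Let the honest robots be the tail and those played by $\gamma_0,\dots,\gamma_D$. The other robot of each layer is an insider. The insiders simulate every node off $\gamma$, and every tail copy except that of $\gamma_D$.

In each adjacent layer, the honest robot of layer $t$ has one insider neighbor. The node $\gamma_t$ has exactly one neighbor off $\gamma$ in that layer, and this neighbor plays that insider. The insider uses the link to exchange that node's messages with the honest robot. The insider of layer $D$ sends nothing to the tail. The honest robots then behave exactly as the nodes of $\gamma$ and the tail of $\gamma_D$ do under $\Prob_2$.

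\emph{The laws $\Prob_1$ and $\Prob_2$ are close on average.} They differ only in the readings of pixel $p$ by nodes of $\gamma$, whose means differ by at most $8\epsilon$. Let $N_{u,z}$ count the readings of $z$ by $u$. Apply Lemma~\ref{lem:hidden} in each layer with $Y_{u,z}=N_{u,z}/B$ (there is nothing to bound if $B=0$). By (F3) and \eqref{eq:budget},
\begin{align*}
\Ex_{p,\gamma}\mathrm{KL}(\Prob_1\|\Prob_2)&\le\frac{32\epsilon^2}{\sigma^2}\sum_{t=0}^D\Ex_{p,\gamma}\Ex_1N_{\gamma_t,p}\\
&\le\frac{128\,\epsilon^2(D+1)B}{\sigma^22^k}\le\frac1{32}.
\end{align*}
By (F4) and Jensen's inequality, the average total variation distance is at most $1/8$.

\emph{An accurate map would reveal $p$.} For a node $u$ of layer $0$, let $Y_{u,z}$ indicate that $z$ is the only pixel of $Q$ at which the output of $u$ differs from $v_u$ by more than $\epsilon$. Then $\sum_zY_{u,z}\le1$.

Suppose that $|v_{\gamma_0}(p)-v^\gamma(p)|>2\epsilon$ and that the output of $\gamma_0$ is within $\epsilon$ of $v^\gamma$ on every pixel. Since $v_{\gamma_0}=v^\gamma$ off $p$, this forces $Y_{\gamma_0,p}=1$. Combining Lemma~\ref{lem:route}(a), Lemma~\ref{lem:hidden} and the total variation bound,
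\[
\Ex_{p,\gamma}\Prob_2\{\gamma_0\text{ is accurate}\}\le\frac5{16}+\frac4{2^k}+\frac18<\frac12 .
\]
Some fixed $(p,\gamma)$ therefore has success probability below $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(i) Let $g:=\min\{h,\lceil(n/d)^{1/3}\rceil\}$, and split the pixels into $g$ blocks of size at most $\lceil n/g\rceil$. Each robot draws $\lceil\ln(3K^2/\delta)\rceil$ blocks independently and uniformly. It measures each pixel in them $\lceil1+32\sigma^2\epsilon^{-2}\ln(6nK/\delta)\rceil$ times. Its side at such a pixel is the interval of radius $\epsilon/4$ around the sample mean, intersected with $[0,V]$. All its other sides are $[0,V]$. By the Gaussian tail bound, all honest boxes contain $v$ except with probability $\delta/3$. A robot whose box is empty stops.

Let $H$ be the union of the honest components of size at least $h$. Each $i\in H$ has at least $g$ honest robots within honest distance $g$. The probability that none of them draws a given block is at most $\delta/(3K^2)$. There are at most $K^2$ pairs of a robot and a block. So, except with probability $\delta/3$, the coverage hypothesis of Theorem~\ref{thm:upper} holds with $D=g$.

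Apply that theorem with failure probability $\delta/3$. The total budget is $O((1+\sigma^2/\epsilon^2)(n/g+dg^2)\Lambda^2)$. Here $n/g\le n/h+d^{1/3}n^{2/3}$ and $dg^2\le4d^{1/3}n^{2/3}$. The passes take $nmR$ rounds, each with $O(dn)$ operations per robot.

(ii) On any connected graph, let $h$ connected robots be honest and let all others stay silent. When $v=0$, some pixel $p$ receives at most $hB/n$ honest readings in expectation. By (F3), the divergence between the runs with $v=0$ and $v=3\epsilon e_p$ is at most $9\epsilon^2hB/(2\sigma^2n)$. No output is accurate for both maps, so safety requires total variation distance at least $1/3$. By (F4) the divergence is then at least $2/9$, which gives
\begin{equation}\label{eq:trivial}
B\ge\frac4{81}\,\frac{n\sigma^2}{h\epsilon^2}.
\end{equation}

Now take $C:=\lceil2^{k/3}\rceil$ and $D:=2CM\kappa=O(n^{1/3}\log^3n)$. Both terms of the minimum in \eqref{eq:budget} are $\Omega(n^{2/3}/\log^4n)$. If $h\le D$, then \eqref{eq:trivial} already implies the claim, on a path. If $h>D$, use $G_D$ with a tail of $K-2(D+1)\ge0$ robots. With one insider per layer, the honest component has $K-(D+1)\ge h$ robots. Theorem~\ref{thm:lower} then shows that a safe protocol violates \eqref{eq:budget}. Together with \eqref{eq:trivial} this gives the claim.
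\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Let robot $i$ have two neighbors $j$ and $j'$, both adjacent to the first robot of a path of $K-3$ robots. Choose a pixel $p$ that appears at most $B/n$ times in $i$'s list in expectation.

In the first scenario $v=0$ and $j'$ is the insider. It is silent toward the path. Toward $i$, it simulates an honest $j'$ and a copy of the path in the world $3\epsilon e_p$, with $j$ silent toward that copy. In the second scenario $v=3\epsilon e_p$, and $j$ is the insider and simulates the world $0$ in the same way.

In both scenarios $i$ talks to the same two systems, and only its own readings of $p$ change. The divergence is at most $9\epsilon^2B/(2\sigma^2n)$. As in the proof of \eqref{eq:trivial}, it must be at least $2/9$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signed}]
Let $g=2^r$ be the largest power of two not exceeding $\max\{1,h/\ln(6K^2/\delta)\}$. Use the seed to give each robot an independent uniform label in $\{0,1\}^r$. Form an overlay graph by joining robots whose labels differ in at most one bit.

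Except with probability $\delta/3$, every label occurs in every honest component of size at least $h$, and no label is held by more than $3K/g$ robots. This is trivial for $g=1$. Otherwise it follows from $e^{-h/g}\le\delta/(6K^2)$, (F1) and a union bound. The overlay then has degrees at most $3(r+1)K/g$. If it does not, the robots stop.

Split the pixels into $g$ blocks of size at most $\lceil n/g\rceil$, some possibly empty. Each robot surveys the block of its label as in the proof of Theorem~\ref{thm:law}(i). Within a large honest component, every robot reaches a witness of any pixel in at most $r$ overlay steps, by changing one bit of the label at a time.

Each overlay message is signed together with its round number and addressee, and is flooded through $G$ for $K$ rounds. Between robots of one honest component it arrives, and no forged version is accepted. For each large component, treat all robots outside it as insiders, and apply Theorem~\ref{thm:upper} to the overlay with $D=r+1$ and failure probability $\delta/(3K)$. Since $1/g=O(\Lambda/h)$ and $r=O(\Lambda)$, the total budget is as stated.
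\end{proof}

\end{document}
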